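# A Short Proof of the Approximation Bound for Continuous Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix and Agarwal showed that restricting the dual variables of a continuous MRF to piecewise polynomials, with $K$ pieces of degree $d$, lowers the dual bound by $O(\frac{ML}{dK})$. Here $M$ is the total size of the cliques and $L$ is the Lipschitz constant of their potentials. We give a short, self-contained proof by one pass of approximate coordinate ascent. It needs no optimal dual solution, no regularity lemma and no perturbation lemma, and the polynomial approximation it uses is proved in one paragraph. We also show that the worst-case loss lies between $\frac{ML}{(d+1)K}$ and $\frac{\pi ML}{(d+1)K}$.

## 1 Introduction

MAP inference in a Markov Random Field (MRF) is the optimization problem

$$\min_{\mathbf{x}} \sum_i f_i(x_i) + \sum_\alpha f_\alpha(\mathbf{x}_\alpha). \tag{F}$$

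Each clique $\alpha$ is a set of at least two indices from $\{1,\dots,n\}$, and $\mathbf{x}_\alpha=(x_i)_{i\in\alpha}$. When the states $x_i$ are continuous, the dual of the usual linear programming relaxation has functions as its variables [9]. Fix and Agarwal [3] obtain a hierarchy of finite dimensional programs by requiring these functions to be piecewise polynomial. Their main result [3, Theorem 2] bounds the loss from this restriction by $O(\frac{ML}{dK})$.

Their proof starts from an optimal dual solution and has three stages. A regularity lemma replaces each dual variable by its Lipschitz lower envelope, and checks that the envelope is Lipschitz and that neither the unary nor the clique terms decrease. Jackson's theorem [7] is then quoted to approximate the envelopes. Finally, a perturbation lemma converts the approximation error into a loss in the objective. We know of no other proof. Bauermeister et al. [1] obtain the rate $O(\frac{1}{K\sqrt d})$ for a different hierarchy, in which the piecewise polynomials are also constrained to be Lipschitz.

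In this paper we do not approximate the dual variables at all. We discard them one at a time, and replace each by a piecewise polynomial close to the negated min-sum message from its clique. This message is Lipschitz however rough the other dual variables are, so a single inequality does the work of both lemmas.

The ingredients are known. Maximizing over one dual variable by means of a message is the basic step of dual coordinate ascent [4,12], and corresponds to the $c$-transform of optimal transport. The regularity lemma of [3] also visits the variables one at a time. The closest precedent is the polynomial approximation of a partial minimum by Grimm et al. [5, Lemma 3], made quantitative with Jackson's theorem by Korda et al. [8, Lemma 11]. Those arguments assume that the cliques have the running intersection property, whereas here the cliques are arbitrary. We prove the required case of Jackson's theorem by the classical device of dilating one band-limited kernel (see [6,10]). This avoids the moment estimates needed for the kernels of Jackson and Rivlin (see [11]). Our contribution is the shorter route from these ingredients to the theorem.

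Section 2 defines the dual programs. Section 3 constructs the approximating polynomials, and Section 4 proves the theorem. Section 5 discusses the constant and the sharpness of the bound. The two supplementary results stated there are proved in the Appendix, and the main proof uses neither.

### 1.1 Preliminaries

Every variable has domain $[0,1]$. Each clique potential is $L$-Lipschitz, i.e., $|f_\alpha(\mathbf{x}_\alpha)-f_\alpha(\mathbf{y}_\alpha)|\le L\|\mathbf{x}_\alpha-\mathbf{y}_\alpha\|_1$. The unary potentials $f_i:[0,1]\to\mathbb{R}$ need only be bounded below, which covers the lower semi-continuous potentials of [3]. The number of pairs $(\alpha,i)$ with $i\in\alpha$ is $M=\sum_\alpha|\alpha|$.

We use two textbook facts from Fourier analysis. First, a smooth, even, compactly supported $\chi:\mathbb{R}\to\mathbb{R}$ can be written as

$$\chi(s)=\int_{\mathbb{R}}\varphi(t)\,e^{\mathrm{i}st}\,dt \tag{1}$$

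with $\varphi$ real, even and rapidly decreasing. Second, a continuous $2\pi$-periodic function $P$ is determined by its coefficients $\widehat P(j)=\frac1{2\pi}\int_0^{2\pi}P(\theta)e^{-\mathrm{i}j\theta}\,d\theta$.

## 2 The dual programs

The dual of the Local Marginal Polytope relaxation of (F) has one variable $\lambda_{\alpha,i}:[0,1]\to\mathbb{R}$ for each pair $(\alpha,i)$. Its objective is

$$q(\boldsymbol\lambda)=\sum_i\inf_{x_i}\Big[f_i(x_i)-\sum_{\alpha\ni i}\lambda_{\alpha,i}(x_i)\Big]+\sum_\alpha\inf_{\mathbf{x}_\alpha}\Big[f_\alpha(\mathbf{x}_\alpha)+\sum_{i\in\alpha}\lambda_{\alpha,i}(x_i)\Big], \tag{2}$$

which is finite whenever the $\lambda_{\alpha,i}$ are bounded. We write $\mathrm{OPT}(\mathrm{D})$ for the supremum of $q$ over continuous dual variables.

Given integers $d\ge0$ and $K\ge1$, divide $[0,1]$ into the intervals $I_k=[\frac{k-1}{K},\frac kK)$ for $k=1,\dots,K$, adding the point $1$ to $I_K$. Let $\Lambda^{(d),K}$ be the space of functions that agree on each $I_k$ with a polynomial of degree at most $d$. We write $\mathrm{OPT}(\text{D-}\Lambda^{(d),K})$ for the supremum of $q$ over dual variables in this space.

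## 3 Polynomial approximation

Fix any smooth even $\chi$ with $\chi(0)=1$ and $\chi(s)=0$ for $|s|\ge1$, and let $\varphi$ be as in (1). Then $\int\varphi=1$, and $C=\int|t\varphi(t)|\,dt$ is a finite absolute constant.

**Lemma 1.** *Every $L$-Lipschitz function $g$ on $[c-r,c+r]$ is uniformly within $\frac{CLr}{d+1}$ of a polynomial of degree at most $d$.*

*Proof.* Let

$$G(\theta)=g(c+r\cos\theta),\qquad P(\theta)=\int_{\mathbb{R}}G\Big(\theta+\frac{t}{d+1}\Big)\varphi(t)\,dt. \tag{3}$$

Since $G$ is $Lr$-Lipschitz and $\int\varphi=1$, we have $|P-G|\le\frac{CLr}{d+1}$. Like $G$, the function $P$ is continuous, even and $2\pi$-periodic. Exchanging the order of integration gives $\widehat P(j)=\chi(\frac{j}{d+1})\,\widehat G(j)$, which vanishes for $|j|>d$. So $P$ is a linear combination of $1,\cos\theta,\dots,\cos d\theta$. It is therefore a polynomial of degree at most $d$ in $\cos\theta$, and hence in $x=c+r\cos\theta$. $\square$

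## 4 Piecewise polynomial dual variables

We can now prove the theorem of Fix and Agarwal, in a form that also covers $d=0$.

**Theorem 1.** *For all $d\ge0$ and $K\ge1$,*

$$\mathrm{OPT}(\text{D-}\Lambda^{(d),K})\ \ge\ \mathrm{OPT}(\mathrm{D})-\frac{CML}{(d+1)K}.$$

*Proof.* Let $\epsilon=\frac{CL}{2(d+1)K}$. Take any bounded $\boldsymbol\lambda$ and any pair $(\alpha,i)$. The variable $h=\lambda_{\alpha,i}$ appears in just two terms of (2). Their sum is $\inf(u-h)+\inf(m+h)$, where

$$u(x_i)=f_i(x_i)-\sum_{\beta\ni i,\ \beta\ne\alpha}\lambda_{\beta,i}(x_i),\qquad m(x_i)=\inf_{\mathbf{x}_{\alpha\setminus i}}\Big[f_\alpha(\mathbf{x}_\alpha)+\sum_{j\in\alpha\setminus i}\lambda_{\alpha,j}(x_j)\Big]. \tag{4}$$

The message $m$ is real-valued and is an infimum of $L$-Lipschitz functions of $x_i$, so it is $L$-Lipschitz. Applying Lemma 1 to $-m$ on the closure of each $I_k$, with $r=\frac1{2K}$, gives $p\in\Lambda^{(d),K}$ with $|m+p|\le\epsilon$. Then

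$$\inf(u-p)+\inf(m+p)\ \ge\ \inf(u+m)-2\epsilon\ \ge\ \inf(u-h)+\inf(m+h)-2\epsilon. \tag{5}$$

The first step uses $-p\ge m-\epsilon$ and $m+p\ge-\epsilon$, and the second uses $u+m=(u-h)+(m+h)$. Thus replacing $\lambda_{\alpha,i}$ by $p$ lowers $q$ by at most $2\epsilon$.

Starting from any continuous $\boldsymbol\lambda$, make this replacement for each of the $M$ pairs in turn. All dual variables then lie in $\Lambda^{(d),K}$, and the objective is at least $q(\boldsymbol\lambda)-2M\epsilon$. Taking the supremum over $\boldsymbol\lambda$ completes the proof. $\square$

## 5 Discussion

As in [3], neighboring pieces need not agree at their common endpoint. If continuous dual variables are wanted and $d\ge1$, add to each piece of $p$ the affine function that cancels its errors at the two endpoints. This at most doubles $\epsilon$.

The regularity lemma of [3] is now a by-product. Choosing $p=-m$ in (5) makes every dual variable $L$-Lipschitz without lowering $q$.

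Theorem 1 required no computation with the kernel. A particular kernel, due to Bohman [2], makes the constant explicit.

**Lemma 2.** *Lemma 1 and Theorem 1 hold with $C=\pi$.*

One may ask whether a still simpler proof could do without Lemma 1. Let

$$E=\sup_g\ \inf_{p\in\Lambda^{(d),K}}\|g-p\|_\infty,$$

where $g$ ranges over the $L$-Lipschitz functions on $[0,1]$.

**Theorem 2.** *For every collection of cliques, the supremum of $\mathrm{OPT}(\mathrm{D})-\mathrm{OPT}(\text{D-}\Lambda^{(d),K})$ over all potentials as in Section 1.1 equals $2ME$. Moreover,*

$$\frac{ML}{(d+1)K}\ \le\ 2ME\ \le\ \frac{\pi ML}{(d+1)K}.$$

Taking $K=1$ shows that Theorem 1 implies Lemma 1, so every proof of the theorem also proves Jackson's estimate for Lipschitz functions. The only further ingredient needed is (5), and it loses nothing in the worst case.

## A Proofs

**Lemma 2.** *Lemma 1 and Theorem 1 hold with $C=\pi$.*

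*Proof.* The proof of Lemma 1 uses only that $\varphi$ is real and even, that $(1+|t|)\varphi(t)$ is integrable, and that the function $\chi$ given by (1) equals $1$ at $0$ and vanishes for $|s|\ge1$.

Let $v(s)=\sqrt2\cos\pi s$ for $|s|\le\frac12$, and $v(s)=0$ otherwise. Its transform $V(t)=\int v(s)e^{-\mathrm{i}st}\,ds$ is real and even. Put $\varphi=V^2/2\pi\ge0$. By Plancherel's identity, $\chi(s)=\int v(y+s)v(y)\,dy$, which equals $1$ at $0$ and vanishes for $|s|\ge1$. Since $v$ is absolutely continuous, the same identity gives $\int t^2\varphi(t)\,dt=\int (v')^2=\pi^2$. By Cauchy–Schwarz, $\int|t|\varphi(t)\,dt\le\pi$. $\square$

**Theorem 2.** *For every collection of cliques the worst-case loss equals $2ME$, which lies between $\frac{ML}{(d+1)K}$ and $\frac{\pi ML}{(d+1)K}$.*

*Proof.* Write $\Lambda=\Lambda^{(d),K}$. The proof of Theorem 1 works with any $\epsilon>E$, so the loss is at most $2ME$.

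Conversely, let $g$ be $L$-Lipschitz, at uniform distance $\delta$ from $\Lambda$. Let $\Delta_i$ be the number of cliques containing $i$, so that $\sum_i\Delta_i=M$. Set

$$f_\alpha(\mathbf{x}_\alpha)=\sum_{i\in\alpha}g(x_i),\qquad f_i=-\Delta_i\,g. \tag{6}$$

The choice $\lambda_{\alpha,i}=-g$ shows that $\mathrm{OPT}(\mathrm{D})\ge0$. Now take any dual variables in $\Lambda$, and let $R_i=\sum_{\alpha\ni i}(g+\lambda_{\alpha,i})$. The clique terms separate, so

$$q(\boldsymbol\lambda)=\sum_i\Big[-\sup R_i+\sum_{\alpha\ni i}\inf(g+\lambda_{\alpha,i})\Big]\ \le\ -\sum_i(\sup R_i-\inf R_i). \tag{7}$$

Since $R_i-\Delta_ig\in\Lambda$, the distance from $R_i$ to $\Lambda$ is $\Delta_i\delta$. Since $\Lambda$ contains the constants, this distance is at most $\frac12(\sup R_i-\inf R_i)$. Hence $q(\boldsymbol\lambda)\le-2M\delta$, and the loss is at least $2M\delta$. Taking the supremum over $g$ proves the first claim.

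Lemma 2 gives $E\le\frac{\pi L}{2(d+1)K}$. For the lower bound, let $w=\frac1{(d+1)K}$, and let $g$ interpolate linearly between the values $g(jw)=(-1)^jLw/2$ for $j=0,\dots,(d+1)K$. This function is $L$-Lipschitz. Suppose that $\|g-p\|_\infty<Lw/2$ for some $p\in\Lambda$. By continuity, the polynomial that represents $p$ on $I_1$ obeys the same bound on $[0,\frac1K]$. It therefore alternates strictly in sign at the $d+2$ points $0,w,\dots,(d+1)w$, which is impossible in degree at most $d$. So $E\ge Lw/2$. $\square$
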